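# THE PRICE OF APPROXIMATE EQUIVARIANCE FROM ONE CHANGE OF MEASURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A known symmetry lowers the variance of a regression estimate, but enforcing it adds bias when the symmetry is inexact. Anonymous (2026) determined the minimax rate of this tradeoff in multivariate linear regression. Their lower bound decodes the signs of a hypercube and bounds each decoding error by a hypothesis test. In this paper, we give a shorter, self-contained proof of their theorem. The lower bound comes from one explicit random variable $Z$ with $\mathbb{E}e^Z\le1$: the consequence $\mathbb{E}Z\le0$ is the required risk bound. No test, divergence, posterior distribution, or Fisher information is used. The argument raises the lower constant from $2/27$ to $1/4$, holds at every sample size, and also covers anisotropic designs.

## 1 INTRODUCTION

Equivariant models use a known group action to pool evidence across related inputs (Cohen & Welling, 2016). In linear regression, pooling means projecting onto a subspace, which reduces the risk when the true coefficient lies there (Elesedy & Zaidi, 2021). Anonymous (2026) allow the coefficient to lie within distance $\rho$ of that subspace. If the subspace has dimension $r$ and codimension $s$, their main theorem shows that the minimax risk with $n$ samples and noise variance $\sigma^2$ has order $\sigma^2r/n+\min\{\rho^2,\sigma^2s/n\}$. A bias and variance calculation shows that shrinkage attains this rate. How little is needed to show that no estimator does better?

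Existing methods reach such a bound through an intermediate problem. The original proof follows Assouad (1983) and reduces estimation to one test per coordinate. The van Trees inequality passes through the Fisher information of the model and of a smooth prior (Gill & Levit, 1995). The mutual information method compares the information that accurate estimation requires with the information that the sample supplies (Zhang, 2006; Polyanskiy & Wu, 2025). Each is quick to apply once its general inequalities have been proved. Can one direct calculation replace both those inequalities and their application?

In this paper, we give such a calculation. We keep the random signs of the original proof and treat them all at once. An estimator that receives pure noise cannot depend on the signs, so an exponential moment of its loss is a product of hyperbolic cosines. A Gaussian density ratio carries this moment over to the actual data. The device is the change of measure of Donsker & Varadhan (1975), with the exponent used in sub-Gaussian decoupling inequalities. The closest version we know is in Khribch & Chérief-Abdellatif (2026), and Appendix A describes the relation.

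The paper makes three contributions.

(1) We prove the lower bound from the scalar inequalities $\cosh x\le e^{x^2/2}$ and $1+x\le e^x$, with constant $1/4$ and for every $n\ge1$.

(2) We include the upper bound with the original estimator and constant. This half follows the original calculation, except that a short classical argument replaces the quoted inverse-Wishart moment.

(3) We derive the anisotropic rate of Anonymous (2026) from the same inequality, with lower constant $1/8$ in place of $1/27$.

Appendix B contains the entire proof of the main theorem.

## 2 PRELIMINARIES

Let a compact group $G$ act through continuous orthogonal representations $\phi:G\to O(p)$ and $\psi:G\to O(q)$. All matrix norms and inner products are Frobenius. Inside $\mathcal H=\mathbb R^{q\times p}$, the equivariant coefficients form the subspace

$$\mathcal E=\{A\in\mathcal H:\psi(g)A=A\phi(g)\text{ for all }g\in G\}.$$

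Assume that $r=\dim\mathcal E$ and $s=\dim\mathcal E^\perp$ are at least one, and write $P_{\mathcal E}$ and $P_{\mathcal E^\perp}$ for the orthogonal projectors. The group plays no further role.

With the $n$ observations arranged in columns, the model is

$$Y=\Theta X+\Xi. \tag{1}$$

The entries of $X\in\mathbb R^{p\times n}$ are $N(0,1)$, those of $\Xi\in\mathbb R^{q\times n}$ are $N(0,\sigma^2)$, and all are independent. An estimator is a measurable function $\widehat\Theta=\widehat\Theta(X,Y,\zeta)$, where the independent seed $\zeta$ allows randomization. Its prediction risk at a fresh standard Gaussian covariate equals $\mathcal R(\widehat\Theta,\Theta)=\mathbb E\|\widehat\Theta-\Theta\|^2$. The parameter class and the minimax risk are

$$\mathcal T(\rho)=\{\Theta\in\mathcal H:\|P_{\mathcal E^\perp}\Theta\|\le\rho\},\qquad \mathfrak M_n(\rho)=\inf_{\widehat\Theta}\sup_{\Theta\in\mathcal T(\rho)}\mathcal R(\widehat\Theta,\Theta).$$

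Throughout, $\sigma,\rho>0$, and we abbreviate

$$\varepsilon^2=\sigma^2/n,\qquad d=n-p-1.$$

## 3 A DIRECT ROUTE TO THE MINIMAX RATE

### 3.1 THE RISK OF PROJECTED SHRINKAGE

For $n\ge p+2$, least squares $\widetilde\Theta=YX^\top(XX^\top)^{-1}$ is defined almost surely. Anonymous (2026) shrink the part of it that breaks the symmetry:

$$\widehat\Theta_a=P_{\mathcal E}\widetilde\Theta+aP_{\mathcal E^\perp}\widetilde\Theta,\qquad a_\star=\frac{\rho^2}{\rho^2+v},\qquad v=\frac{\sigma^2s}{d}.$$

The following identity is theirs. We reprove it in Appendix B.1.

**Proposition 1** (Risk of projected shrinkage). *If $n\ge p+2$, $a\in[0,1]$, and $\Theta\in\mathcal H$, then*

$$\mathcal R(\widehat\Theta_a,\Theta)=\frac{\sigma^2r}{d}+a^2v+(1-a)^2\|P_{\mathcal E^\perp}\Theta\|^2. \tag{2}$$

### 3.2 RANDOM SIGNS BELOW THE NOISE LEVEL

The estimator that always returns zero has loss $\|\Theta\|^2$. When the coordinates of $\Theta$ are small and have random signs, no estimator can save more than half of this loss.

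**Proposition 2** (Half of a weak signal is lost). *Let $n\ge1$, let $U_1,\dots,U_{pq}$ be an orthonormal basis of $\mathcal H$, and fix numbers $t_j$ with $t_j^2\le\varepsilon^2/2$. In Equation 1, take $\Theta=\sum_j\omega_jt_jU_j$, where $\omega$ is uniform on $\{-1,1\}^{pq}$ and independent of $(X,\Xi,\zeta)$. Then every estimator satisfies*

$$\mathbb E\|\widehat\Theta-\Theta\|^2\ge\frac12\sum_jt_j^2. \tag{3}$$

The proof considers the single random variable

$$Z=\frac{\|\Theta\|^2-\|\widehat\Theta-\Theta\|^2}{\varepsilon^2}-\frac{\|Y\|^2-\|\Xi\|^2}{2\sigma^2}. \tag{4}$$

The first fraction measures the saving over the zero estimator. The second is the log likelihood ratio of the data against pure noise. In $\mathbb Ee^Z$, the likelihood ratio cancels the dependence of the data on the signs, and averaging over the signs leaves at most one. Hence $\mathbb EZ\le0$, which is Equation 3.

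### 3.3 THE MINIMAX THEOREM

The two propositions give the two sides of the rate.

**Theorem 3** (Minimax price of approximate equivariance). *In the setting of Section 2, put*

$$B=\frac{\sigma^2r}{n}+\min\left\{\rho^2,\frac{\sigma^2s}{n}\right\}.$$

*Then*

$$\frac14B\ \le\ \mathfrak M_n(\rho)\ \le\ \sup_{\Theta\in\mathcal T(\rho)}\mathcal R(\widehat\Theta_{a_\star},\Theta)\ \le\ \frac{n}{n-p-1}B. \tag{5}$$

*The first inequality holds for every $n\ge1$, and the others hold for every $n\ge p+2$.*

This contains Theorem 2 of Anonymous (2026), which assumes $n\ge2p+2$ and has $2/27$ in place of $1/4$. The upper bound is Proposition 1 at $a=a_\star$. The lower bound is Proposition 2 for a hypercube in $\mathcal T(\rho)$ whose vertices have squared norm $B/2$.

The saving over other proofs lies in what happens after the prior is chosen. Table 1 lists those steps. The first row describes the original proof, which quotes both Pinsker's inequality and the testing bound. The next two rows describe the standard alternatives as they would apply here.

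Table 1: Steps from the prior to the lower bound.

| Route | Steps |
|---|---|
| Assouad (original proof) | Compute neighboring KL divergences; apply Pinsker's inequality; bound the error of a binary test; decode signs; pair vertices and average over the other signs; convert sign errors to squared error |
| van Trees | Compute the Fisher information of a smooth prior supported in the class; compute that of the model; integrate by parts; show that the two scores are orthogonal; apply Cauchy–Schwarz; add the coordinate bounds |
| Mutual information | Reduce to the posterior mean; establish the variational inequality for KL divergence; bound a moment generating function; bound the posterior mean by mutual information; bound the information in the sample |
| This paper | Bound a product of hyperbolic cosines; cancel a density ratio; apply $1+Z\le e^Z$ and evaluate $\mathbb EZ$ |

## 4 THE SAME ARGUMENT UNDER GENERAL COVARIANCE

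Proposition 2 allows any basis and unequal amplitudes, so it also handles anisotropic designs. Let the columns of $X$ be independent $N(0,\Sigma)$ vectors with known $\Sigma\succ0$. Write $\mathfrak M_{n,\Sigma}(\rho)$ for the minimax risk over $\mathcal T(\rho)$ under the loss $\|(\widehat\Theta-\Theta)\Sigma^{1/2}\|^2$.

Following Anonymous (2026), put $\mathcal L=\{A\Sigma^{1/2}:A\in\mathcal E\}$, and define the bijection $K:\mathcal E^\perp\to\mathcal L^\perp$ by $KU=P_{\mathcal L^\perp}(U\Sigma^{1/2})$. Let $b_1\ge\dots\ge b_s>0$ be the singular values of $\rho K$, let $b_{s+1}=0$, and set

$$\Gamma_n=\min_{0\le k\le s}\{k\varepsilon^2+b_{k+1}^2\}.$$

**Corollary 4** (Anisotropic rate). *We have*

$$\frac18\left[r\varepsilon^2+\Gamma_n\right]\le\mathfrak M_{n,\Sigma}(\rho)\le\frac{n}{n-p-1}\left[r\varepsilon^2+\Gamma_n\right],$$

*where the lower bound holds for $n\ge1$ and the upper bound for $n\ge p+2$.*

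Theorem 3 of Anonymous (2026) states this rate with lower constant $1/27$ for $n\ge2p+2$. Appendix C gives the deduction.

## 5 CONCLUSION

The minimax price of approximate equivariance follows from two moment calculations. A second moment of the least squares error gives the upper bound. An exponential moment under pure noise gives the lower bound for all estimators and all coordinates at once. The second calculation removes the reduction to testing, improves the constant, and applies to the anisotropic problem after whitening.

## AI USE STATEMENT

An AI system developed the proof and wrote this paper. The proofs have not been machine checked.

## A EXTENDED RELATED WORK

**Approximate equivariance.** The model, the estimators, the risk identity, and both rates are due to Anonymous (2026). So is the use of a sign prior adapted to $\mathcal E$ and $\mathcal E^\perp$. Theirs is the only earlier proof of the theorem that we know.

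**Hypercubes and smooth priors.** Bounding a minimax risk through an inscribed box is classical (Assouad, 1983; Donoho et al., 1990). Hellinger versions of Assouad's lemma avoid Pinsker's inequality (Tsybakov, 2009), but still compare neighboring vertices one coordinate at a time. The van Trees inequality and its refinements avoid testing and can give sharp constants (Gill & Levit, 1995; Young, 2026). Our aim is economy of proof, and we do not claim that $1/4$ beats what those methods can achieve.

**Change of measure.** Comparing the joint law of parameter and data with a product law is an established way to bound Bayes risk (Zhang, 2006; Chen et al., 2016; Esposito et al., 2023). Pure noise is a standard choice of reference. Li & Zadik (2026) give a recent account of its use.

**Sub-Gaussian decoupling.** The closest argument is Lemma 1(ii) of Khribch & Chérief-Abdellatif (2026), a version of the decoupling inequality of Russo & Zou (2020) and Xu & Raginsky (2017). It bounds the mean squared norm of the posterior mean of a standard sub-Gaussian vector by twice the mutual information. Up to scaling, its test function is the first fraction in Equation 4, evaluated at the posterior mean. Together with the usual information bound for a Gaussian channel, it implies the analogue of Proposition 2 for a Gaussian sequence model. We therefore claim no new information inequality. Our contribution is to observe that this mechanism yields the whole lower bound, and to merge its steps into one calculation. That calculation applies directly to an arbitrary estimator and a random design, with no posterior mean or information quantity in between.

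**Least squares.** The risk of least squares under Gaussian design is classical; see Mourtada (2022) and the references there. The residual vector in Appendix B.1 is the partial regression device of Frisch & Waugh (1933).

## B PROOFS FOR THE MAIN THEOREM

This appendix uses no result from the cited papers.

### B.1 SHRINKAGE UPPER BOUND

*Proof of Proposition 1.* Let $W=\widetilde\Theta-\Theta=\Xi X^\top(XX^\top)^{-1}$. Since $WXX^\top=\Xi X^\top$, we have $WXh=\Xi h$ for every $h$ in the row space of $X$. Take $h$ to be the component of row $j$ orthogonal to the other rows. Then $Xh=\|h\|^2e_j$, so column $j$ of $W$ equals $\Xi h/\|h\|^2$. Given $X$, this column is $N(0,\sigma^2\|h\|^{-2}I_q)$.

Given the other rows, $h$ is a standard Gaussian vector in a space of dimension $n-p+1=d+2$. In polar coordinates,

$$\mathbb E\|h\|^{-2}=\frac{\int_0^\infty u^{d-1}e^{-u^2/2}\,du}{\int_0^\infty u^{d+1}e^{-u^2/2}\,du}=\frac1d.$$

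Negating row $j$ of $X$ preserves the law of $(X,\Xi)$ and negates only column $j$ of $W$, so different columns are uncorrelated. Thus $W$ is centered with covariance $\sigma^2/d$ times the identity on $\mathcal H$. Taking the expected squared norm of

$$\widehat\Theta_a-\Theta=P_{\mathcal E}W+aP_{\mathcal E^\perp}W-(1-a)P_{\mathcal E^\perp}\Theta$$

gives Equation 2. □

*Upper bound in Theorem 3.* For $\Theta\in\mathcal T(\rho)$, Equation 2 and $n/d\ge1$ give

$$\mathcal R(\widehat\Theta_{a_\star},\Theta)\le\frac{\sigma^2r}{d}+\frac{\rho^2v}{\rho^2+v}\le\frac{\sigma^2r}{d}+\min\{\rho^2,v\}\le\frac ndB.\qquad\square$$

### B.2 CHANGE OF MEASURE LOWER BOUND

*Proof of Proposition 2.* The norm $\|\Theta\|^2=\sum_jt_j^2$ is not random. We may assume $\mathbb E\|\widehat\Theta-\Theta\|^2<\infty$, so that $Z$ in Equation 4 is integrable.

For any fixed $A\in\mathcal H$, expanding the square and averaging over the signs gives

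$$\mathbb E_\omega\exp\frac{\|\Theta\|^2-\|A-\Theta\|^2}{\varepsilon^2}=e^{-\|A\|^2/\varepsilon^2}\prod_j\cosh\frac{2t_j\langle A,U_j\rangle}{\varepsilon^2}\le1. \tag{6}$$

Indeed, $\cosh x\le e^{x^2/2}$ and $2t_j^2\le\varepsilon^2$ bound the $j$th factor by $\exp(\langle A,U_j\rangle^2/\varepsilon^2)$.

Let $f(y)\propto e^{-\|y\|^2/(2\sigma^2)}$ be the density of $\Xi$. Given $(\omega,X,\zeta)$, the response $Y$ has density $f(y-\Theta X)$. The second term of $Z$ contributes the factor $f(Y)/f(Y-\Theta X)$ to $e^Z$. The shifted densities cancel, so Tonelli's theorem and Equation 6 give

$$\mathbb Ee^Z=\mathbb E_{X,\zeta}\int\mathbb E_\omega\left[\exp\frac{\|\Theta\|^2-\|\widehat\Theta(X,y,\zeta)-\Theta\|^2}{\varepsilon^2}\right]f(y)\,dy\le1.$$

Since $1+Z\le e^Z$, we get $\mathbb EZ\le0$. Finally, $\mathbb E\|Y\|^2-\mathbb E\|\Xi\|^2=\mathbb E\|\Theta X\|^2=n\|\Theta\|^2$, so

$$0\ge\varepsilon^2\,\mathbb EZ=\|\Theta\|^2-\mathbb E\|\widehat\Theta-\Theta\|^2-\tfrac12\|\Theta\|^2.\qquad\square$$

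*Lower bound in Theorem 3.* Choose the basis so that its first $r$ elements span $\mathcal E$. Take $t_j^2=\frac12\varepsilon^2$ for $j\le r$ and $t_j^2=\frac12\min\{\rho^2/s,\varepsilon^2\}$ for $j>r$. Every choice of signs gives $\Theta\in\mathcal T(\rho)$, and $\sum_jt_j^2=B/2$. The worst case risk of any estimator is at least its average over the signs, which is at least $B/4$ by Proposition 2. □

## C PROOF FOR GENERAL COVARIANCE

*Proof of Corollary 4.* Replacing $X$ by $\Sigma^{-1/2}X$ and $\Theta$ by $\Theta\Sigma^{1/2}$ restores the model and loss of Section 2. If $V_1,\dots,V_s$ are the left singular vectors of $K$, the parameter class becomes

$$\mathcal L+\Big\{\sum_jc_jV_j:\ \sum_jc_j^2/b_j^2\le1\Big\}.$$

For the upper bound, project least squares onto $\mathcal L+\operatorname{span}(V_1,\dots,V_k)$. The covariance found in Appendix B.1 gives variance $\sigma^2(r+k)/d$. The squared bias is $\sum_{j>k}c_j^2\le b_{k+1}^2$. Choose $k$ to attain $\Gamma_n$ and use $n/d\ge1$.

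For the lower bound, note that $0<\Gamma_n\le s\varepsilon^2$. Hence $k=\lceil\Gamma_n/(2\varepsilon^2)\rceil$ lies in $\{1,\dots,s\}$, and the definition of $\Gamma_n$ gives

$$b_k^2\ge\Gamma_n-(k-1)\varepsilon^2\ge\Gamma_n/2.$$

Use squared amplitude $\varepsilon^2/2$ on an orthonormal basis of $\mathcal L$, squared amplitude $\Gamma_n/(4k)\le\varepsilon^2/2$ on $V_1,\dots,V_k$, and zero on the remaining $V_j$. Every vertex lies in the class, because $\sum_jc_j^2/b_j^2\le\Gamma_n/(4b_k^2)\le1/2$. Proposition 2 bounds the minimax risk below by $r\varepsilon^2/4+\Gamma_n/8$. □

## D BOUNDARY CONDITIONS

**Design distribution.** Apart from its independence of the noise, the signs, and the seed, Proposition 2 uses the design only through $\mathbb E[XX^\top]=nI_p$. The lower bound in Theorem 3 therefore holds for every isotropic design, including heavy-tailed and underdetermined ones.

**Size of the constant.** No universal lower constant can exceed $1/2$. Let cyclic shifts act on $\mathbb R^p$ and act trivially on a scalar output, so that $r=1$ and $s=p-1$. At $\rho^2=s\varepsilon^2$, Equation 2 gives $\mathfrak M_n(\rho)/B\le(n/d)(1+s/2)/(1+s)$. This tends to $1/2$ when $n=p^2\to\infty$. The constant $1/4$ is thus within a factor of two of the best possible.
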